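# The Largest Asymptotic Variance of Spearman's Rank Correlation and the Limits of Spearman Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the largest asymptotic variance of Spearman's rank correlation among bivariate distributions with continuous margins and a given population value $\rho$. It equals $36(\theta^{5/3}-\theta^2)$, where $\theta=(1+|\rho|)/2$, and it replaces the classical bound $3(1-\rho^2)$. The result follows from a sharp inequality for all bounded U-statistics of order three. We use it to find the best exponents in the Spearman screening bounds of Wang, Yan and Yan, for signals of order $n^{-\tau}$ with $0<\tau<1/2$ and $\log p=o(n^{1-2\tau})$. For complete responses we obtain the exact worst-case exponents and show that no procedure improves them. For censored responses we determine the optimal exponents within a factor of $1.34$, provided that censoring is conditionally independent, its distribution is known, and the probability of being uncensored is bounded below.

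## 1 Introduction

Marginal screening reduces a very large set of covariates by keeping those most associated with the response (Fan and Lv 2008). Rank correlations are attractive for this purpose because they need no moment conditions (Li et al. 2012). Versions for censored responses use conditional quantiles (He, Wang and Hong 2013), Kendall's tau (Song et al. 2014) and Chatterjee's correlation (Chen, Peng and Zhou 2026).

Wang, Yan and Yan (2017), hereafter WYY, screen by $\omega_k=\rho_k/12$, where $\rho_k$ is the Spearman correlation of the $k$th covariate with the response. Their main bound is
$$
{\rm pr}\Big(\max_{k\le p}|\widehat\omega_k-\omega_k|\ge cn^{-\tau}\Big)\le O\{p(n+1)\exp(-bn^{1-2\tau})\},\tag{1}
$$
and their sure-screening and false-discovery bounds have the same form. The constant $b$ is not specified. We ask how large it can be.

The procedure is model-free, so the answer depends on the largest asymptotic variance of Spearman's coefficient over all continuous distributions. Daniels and Kendall (1947) studied the corresponding question for Kendall's tau. For Spearman's coefficient, the theory of Hoeffding (1948) gives the bound $3(1-\rho^2)$, and we know of no better general bound stated for this coefficient. Later work computes the variance in particular families (Borkowf 2002; Pinelis 2022) or finds the joint range of several population coefficients (for example, Ansari and Rockel 2026).

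Two other lines of work are closer to ours mathematically. Ahlswede and Katona (1978) maximized the sum of squared degrees of a graph with a given number of edges, which settles the analogous problem for kernels of order two. For hypergraphs, Bey (2003) gave an upper bound, and Gruslys, Letzter and Morrison (2021) disproved a conjectured exact extension of the graph theorem. Separately, Li and Prokhorov (2024) state sharp mean–variance bounds for $E(S-t)_+$, where $S$ is a sum of independent variables. For three summands, these correspond by duality to the range $|\rho|\ge17/108$ of our inequality. Bounds of that type control only a concave envelope, so they cannot be sharp near $\rho=0$, where screening decisions are made. Our proof uses none of these results.

The contributions are as follows.

- We find the largest asymptotic variance for every $\rho$, together with distributions attaining it. At $\rho=0$ it is $9(2^{1/3}-1)\approx2.339$, and its overall maximum is $3125/1296\approx2.411$.
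- Suppose responses are complete, $0<\tau<1/2$ and $\log p=o(n^{1-2\tau})$. The optimal exponent in (1) is then $(93312/3125)c^2$, and the optimal exponent for screening errors is $8c^2/(2^{1/3}-1)$. The procedure of WYY attains both, and no procedure does better.
- If only a fraction $\lambda$ of responses is uncensored, no procedure has a worst-case exponent above $40\lambda c^2$. With known censoring weights bounded by $1/\lambda$, a weighted Spearman statistic attains $\lambda$ times the complete-data exponents.

## 2 Screening Procedures

Let $Y$ be a response and $X_1,\dots,X_p$ covariates, with continuous distribution functions $F$ and $F_1,\dots,F_p$. The utility of WYY is
$$
\omega_k=E\{F_k(X_k)F(Y)\}-\tfrac14,\qquad \rho_k=12\omega_k .
$$

For three points of the plane, define
$$
f_S(z_1,z_2,z_3)={\rm sgn}(y_{\rm right}-y_{\rm left}),
$$
where "right" and "left" denote the points with the largest and smallest first coordinate. This kernel is symmetric. Let $Z,Z_1,Z_2,\dots$ be independent copies of a pair $(X,Y)$ with continuous margins and Spearman correlation $\rho$, and put $g(z)=Ef_S(z,Z_2,Z_3)$. We recall the following facts from Hoeffding (1948).

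**Proposition 1.** *We have $Ef_S=\rho$. The sample Spearman coefficient $r_n$ differs from the U-statistic with kernel $f_S$ by at most $6/(n+1)$. Hence $\sqrt n(r_n-\rho)\to N(0,\sigma^2)$ in distribution, where $\sigma^2=9\,{\rm var}\,g(Z)$.*

Under right censoring by $C$, we observe $n$ independent copies of $(\boldsymbol X,Y^*,\delta)$, where $Y^*=Y\wedge C$ and $\delta=I(Y\le C)$. Let $G_k(y\mid x)={\rm pr}(C\ge y\mid X_k=x)$ and $Z^*_{ki}=(X_{ki},Y_i^*)$. With the usual inverse probability weights $w_{ki}=\delta_i/G_k(Y_i^*\mid X_{ki})$, define
$$
\widehat\rho_k=\frac{\sum_{i<j<l}w_{ki}w_{kj}w_{kl}\,f_S(Z^*_{ki},Z^*_{kj},Z^*_{kl})}{\sum_{i<j<l}w_{ki}w_{kj}w_{kl}},\qquad
\widehat\omega_k=\frac{\widehat\rho_k}{12},\tag{2}
$$
where $0/0=0$. The screening set is
$$
\widehat{\mathcal A}=\{k:|\widehat\omega_k|\ge cn^{-\tau}\}.
$$
For complete responses all weights equal one, and $\widehat\omega_k$ differs from the statistic of WYY by $O(1/n)$, uniformly over samples.

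## 3 Theoretical Properties

For $-1\le\rho\le1$, define
$$
V(\rho)=36(\theta^{5/3}-\theta^2),\qquad \theta=\frac{1+|\rho|}2 .
$$
Writing $\theta=q^3$ gives $V=36q^5(1-q)$, which is largest at $q=5/6$. Thus
$$
V(0)=9(2^{1/3}-1),\qquad V^*:=\max_\rho V(\rho)=V\Big(\pm\frac{17}{108}\Big)=\frac{3125}{1296}.
$$

**Theorem 1 (Largest variance).**

*(i) Let $Z_1,Z_2,Z_3$ be independent and identically distributed on any probability space. Let $f$ be a symmetric measurable kernel with $|f|\le1$ and $Ef(Z_1,Z_2,Z_3)=\rho$. Then*
$$
9\,{\rm var}\,E\{f(Z_1,Z_2,Z_3)\mid Z_1\}\le V(\rho).
$$

*(ii) For each $\rho\in[-1,1]$, the maximum of $\sigma^2$ over bivariate distributions with continuous margins and Spearman correlation $\rho$ is $V(\rho)$.*

So among all kernels of order three bounded by one, Spearman's kernel attains the largest possible variance at every value of the mean. The largest variance does not occur at $\rho=0$, where $V$ has a corner and a local minimum.

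Part (i) also gives an asymptotic form of the Ahlswede–Katona theorem for 3-uniform hypergraphs. For $N$ vertices and edge density $t$, the largest sum of squared degrees is
$$
\big[\max\{t^{5/3},\,(1-t)^{5/3}+2t-1\}+o(1)\big]N\binom N2^2 .
$$
A clique attains this asymptotically when $t\ge1/2$, and the complement of a clique does so when $t\le1/2$.

For screening, fix $c>0$, $0<\tau<1/2$ and $0<\lambda\le1$. Let $\mathcal P_\lambda$ be the class of distributions satisfying two conditions.

(A1) The functions $F,F_1,\dots,F_p$ are continuous.

(A2) For each $k$, $Y$ and $C$ are independent given $X_k$, and $G_k(Y\mid X_k)\ge\lambda$ almost surely.

The functions $G_k$ are known and may be used by any procedure. Complete responses correspond to $\lambda=1$. Dependence among the covariates is unrestricted.

For estimators $\widetilde\omega_k$ and a selected set $\widetilde{\mathcal A}$, consider the error events
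$$
\begin{aligned}
\mathcal E_1&=\Big\{\max_{k\le p}|\widetilde\omega_k-\omega_k|\ge cn^{-\tau}\Big\},\\
\mathcal E_2&=\big\{\widetilde{\mathcal A}\text{ omits some $k$ with }|\omega_k|>2cn^{-\tau},\text{ or contains some $k$ with }\omega_k=0\big\}.
\end{aligned}
$$
WYY assume that every active covariate has $|\omega_k|>2cn^{-\tau}$. Under that assumption, any failure of sure screening belongs to $\mathcal E_2$. Put
$$
b_1=\frac{72c^2}{V^*}=\frac{93312}{3125}c^2\approx29.86c^2,\qquad
b_2=\frac{72c^2}{V(0)}=\frac{8c^2}{2^{1/3}-1}\approx30.78c^2 .
$$

**Theorem 2 (Sure screening with explicit exponents).** *Assume (A1) and (A2).*

*(i) There is a constant $K$, depending only on $\lambda$, such that for all $n\ge3$, $x>0$ and $k$,*
$$
{\rm pr}\bigg\{|\widehat\rho_k-\rho_k|>\sqrt{\frac{2V(\rho_k)x}{\lambda n}}+\frac{Kx}n\bigg\}\le Ke^{-x}.
$$

*(ii) For the procedure of Section 2, uniformly over $\mathcal P_\lambda$ and $p$,*
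$$
{\rm pr}(\mathcal E_j)\le p\exp\big[-\{\lambda b_j-o(1)\}n^{1-2\tau}\big],\qquad j=1,2 .
$$
*When $\lambda=1$, the same bounds hold for the procedure of WYY.*

**Theorem 3 (Lower bound for all procedures).** *For every sequence $p=p_n\ge1$, all estimators and all selection rules,*
$$
\sup_{\mathcal P_\lambda}{\rm pr}(\mathcal E_j)\ge\exp\big[-\{\min(b_j,\,40\lambda c^2)+o(1)\}n^{1-2\tau}\big],\qquad j=1,2 .
$$
*This remains true if the supremum is restricted to distributions with independent covariates, $C$ independent of $(\boldsymbol X,Y)$, and censoring rate $1-\lambda$.*

Suppose that $\log p=o(n^{1-2\tau})$. For $\lambda=1$ the two theorems match, so $b_1$ and $b_2$ are the exact minimax exponents. For $\lambda<1$, the minimax exponent lies between $\lambda b_j$ and $40\lambda c^2$, and the ratio of these is below $1.34$. WYY remark that the censoring rate does not appear explicitly in their bound. Theorem 3 shows that, in the worst case, the exponent is at most proportional to the uncensored fraction.

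## 4 Extremal Examples

In both examples, $T$ is uniform on $(0,1)$.

**Example 1** (*An increasing block followed by a decreasing block*). Under $P_q$, let
$$
(X,Y)=\begin{cases}(T,\,2+T)&\text{with probability }q,\\ (1+T,\,2-T)&\text{with probability }1-q.\end{cases}
$$
If three points all lie in the first block, then $f_S=1$. Otherwise the rightmost point lies in the second block and is the lowest of the three, so $f_S=-1$. Hence $g=2q^2-1$ on the first block and $g=-1$ on the second. It follows that
$$
\rho=2q^3-1,\qquad \sigma^2=36q^5(1-q).
$$
For $q\ge2^{-1/3}$, this gives $\sigma^2=V(\rho)$ for every $\rho\in[0,1]$. Replacing $X$ by $-X$ gives the negative values.

**Example 2** (*Two crossing lines*). Let $X=T$ and $u=T-1/2$. For $|s|\le1$, let $\epsilon=\pm1$ with ${\rm pr}(\epsilon=1\mid T)=(1+su^2)/2$, and put $Y=2+\epsilon u$. This conditional probability is even in $u$, so $Y$ is uniform on $(3/2,5/2)$ for every $s$. Therefore
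$$
\rho=12sEu^4=3s/20 .
$$
The distribution of $X$ does not depend on $s$, so a subject censored before time $3/2$ carries no information about $s$. This example gives the term $40\lambda c^2$ in Theorem 3.

## 5 An Application

A covariate can have zero Spearman correlation with the response without being independent of it. For complete data, the usual 5% test rejects when $\sqrt n|r_n|>1.96$. By Theorem 1, its largest asymptotic rejection probability over distributions with continuous margins and $\rho=0$ is
$$
2\big\{1-\Phi\big(1.96/\sqrt{V(0)}\big)\big\}\approx0.20,
$$
where $\Phi$ is the standard normal distribution function. The smallest constant cutoff that is asymptotically valid for all such distributions is $1.96\sqrt{V(0)}\approx3.00$. The classical variance bound gives $3.39$.

## 6 Conclusion

We have found the largest asymptotic variance of Spearman's coefficient at every population value. For complete responses, $0<\tau<1/2$ and $\log p=o(n^{1-2\tau})$, it determines the optimal exponents for estimation and screening.

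Three questions remain open here. Under censoring, our two exponents differ by a factor of up to $1.34$. Our upper bound assumes a known censoring distribution, so it does not cover the kernel-imputed statistic of WYY, although the lower bound does. Finally, we have not shown that the factor $p$ in Theorem 2 is necessary when $\log p$ is of order $n^{1-2\tau}$.

## Appendix

### A.1 Proof of Proposition 1

Let $U_i=F_X(X_i)$. A third point lies between $Z_1$ and $Z_2$ in the first coordinate with conditional probability $|U_2-U_1|$. Hence
$$
Ef_S=3E\{(U_2-U_1)\,{\rm sgn}(Y_2-Y_1)\}=6E[U_2\{2F(Y_2)-1\}]=\rho .
$$
The same count within the sample gives $(n+1)r_n=(n-2)\mathbb U_n+3t_n$, where $\mathbb U_n$ is the U-statistic and $t_n$ is Kendall's coefficient. Thus $|r_n-\mathbb U_n|\le6/(n+1)$, and the central limit theorem for U-statistics applies. ∎

### A.2 Kernels with mean zero

The main step is the following lemma. Its proof starts by optimizing the weights of the points, as for hypergraph Lagrangians (Frankl and Rödl 1984). We then examine only the two points at which the projection is largest and smallest. Inequality (7) below is of Edmundson–Madansky type (Madansky 1959).

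**Lemma 1.** *Let $f$ be as in Theorem 1(i), with $Ef=0$, and let $g(z)=Ef(z,Z_2,Z_3)$. Then $Eg(Z_1)^2\le r_0:=2^{1/3}-1$.*

*Proof.* Note that $0.259<r_0<0.26$.

**Step 1: stationarity.** The kernel is an $L^2$ limit of its conditional expectations on products $\Pi\times\Pi\times\Pi$ of finite partitions. These are symmetric, bounded by one and have mean zero, and their projections converge to $g$ in $L^2$. We may therefore assume that the space is finite.

Keep $f$ fixed. Maximize $r=Eg^2$ over the compact set of probability vectors $\mu$ with $Ef=0$, where $g$ depends on $\mu$. Restrict the space to the support of a maximizer, and suppose that $r>r_0$.

Write $g_i=g(Z_i)$ and $\beta(z)=E\{f(z,Z_2,Z_3)g_2\}$, so that $E\beta=r$. Regarded as polynomials in $\mu$, the quantities $r$ and $Ef$ have partial derivatives $g(z)^2+4\beta(z)$ and $3g(z)$ with respect to $\mu(z)$. The constraint gradients $1$ and $3g$ are linearly independent, because $g$ is nonzero and has mean zero. By the Lagrange multiplier theorem, $g^2+4\beta$ is an affine function of $g$. Taking expectations identifies the constant term, so for some real $\kappa$,
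$$
4\beta(z)=5r+\kappa g(z)-g(z)^2\quad\text{for all }z.\tag{3}
$$

Let $g$ attain its minimum $-a$ at $z_-$ and its maximum $b$ at $z_+$. Then $0<a,b\le1$, and $E\{(g+a)(b-g)\}\ge0$ gives $r\le ab$. Put $\beta_\pm=\beta(z_\pm)$. Eliminating $\kappa$ between the two instances of (3) gives
$$
5r=ab+\frac{4(a\beta_++b\beta_-)}{a+b}.\tag{4}
$$
Replacing $f$ by $-f$ exchanges $a$ and $b$ and changes the sign of $\kappa$.

**Step 2: bounds at the two extreme points.** Let $f_\pm=f(z_\pm,Z_2,Z_3)$ and $\chi=E(f_+g_2g_3)$. We have $Ef_+=b$ and $Ef_-=-a$.

The variables $(1-f_+)(a+g_2)$ and $(1+f_-)(b-g_2)$ are nonnegative, so
$$
\beta_+\le a(1-b),\qquad \beta_-\le b(1-a).\tag{5}
$$
The variables $(1-f_+)(a+g_2)(a+g_3)$ and $(1+f_+)(b-g_2)(b-g_3)$ are also nonnegative, so
$$
2a\beta_+-a^2(1-b)\le-\chi\le b^2(1+b)-2b\beta_+ .\tag{6}
$$
In particular,
$$
2(a+b)\beta_+\le a^2(1-b)+b^2(1+b).\tag{7}
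$$
Finally, $1,g_2,g_3,g_2g_3$ are orthogonal, with squared norms $1,r,r,r^2$. Bessel's inequality for $f_+$ gives
$$
b^2+\frac{2\beta_+^2}r+\frac{\chi^2}{r^2}\le1.\tag{8}
$$

**Step 3: the case $\min(a,b)\le1/2$.** By symmetry, assume $b\le1/2$. Since $ab\ge r>r_0$, the point $(a,b)$ lies in $[1/2,1]\times[r_0,1/2]$. Substituting (7) and the second bound of (5) into (4) gives
$$
5r\le\Psi(a,b):=\frac{2a^3+6ab^2+4b^3}{(a+b)^2}-ab
=(a+b)\,\varphi\Big(\frac b{a+b}\Big)-ab,
$$
where $\varphi(t)=2-6t+12t^2-4t^3$.

The function $\varphi$ is convex on $[0,1]$, so its perspective $(a+b)\varphi\{b/(a+b)\}$ is convex. Hence $\Psi$ is convex in each variable separately, and its maximum on the rectangle is attained at a corner. The corner values are
$$
\Psi(\tfrac12,r_0)<1,\qquad \Psi(\tfrac12,\tfrac12)=\tfrac54,\qquad \Psi(1,\tfrac12)=\tfrac{23}{18},\qquad \Psi(1,r_0)=5r_0 .
$$
The last identity is equivalent to $(1+r_0)^3=2$. Since $5r_0>1.295$, all four values are at most $5r_0$. This contradicts $r>r_0$.

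**Step 4: the case $a,b>1/2$.** By symmetry, assume $\kappa\ge(a-b)/2$. Put
$$
s=0.259,\qquad N=5s+\tfrac12ab-\tfrac32b^2 .
$$
Then $N\ge1.295+b/4-3b^2/2>0$. Equation (3) gives $4\beta_+\ge5r+\frac12ab-\frac32b^2$. Since $r>s$ and $\frac12ab-\frac32b^2<0$, it follows that
$$
4\beta_+\ge N,\qquad 4\beta_+/r\ge N/s .\tag{9}
$$

*Suppose first that $a\le b-1/20$.* The function
$$
L(a,b)=N-4a(1-b)=1.295-4a+4.5ab-1.5b^2
$$
is affine in $a$. At the two ends of the range of $a$,
$$
L(\tfrac12,b)=0.045+1.5(b-\tfrac12)(1-b),\qquad
L(b-\tfrac1{20},b)=1.495-4.225b+3b^2 .
$$
Both are positive, the second because its discriminant is negative. By (9), $\beta_+>a(1-b)$, which contradicts (5).

*Suppose next that $a\ge b-1/20$.* Put $\gamma=3/2-b$. By (9),
$$
\frac{2\beta_+^2}{r}=\frac r8\Big(\frac{4\beta_+}r\Big)^2\ge\frac{N^2}{8s}\ge\gamma N-2s\gamma^2 .
$$
By (6) and (9), $-\chi/r\ge\{aN/2-a^2(1-b)\}/s$. The inequality $y^2\ge3sy-9s^2/4$, together with $9s^2/4<0.151$, then gives
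$$
\frac{\chi^2}{r^2}\ge\tfrac32aN-3a^2(1-b)-0.151 .
$$
Thus (8) implies $Q(a,b)\le0$, where
$$
Q(a,b)=b^2+(\gamma+\tfrac32a)N-0.518\gamma^2-3a^2(1-b)-1.151 .
$$
We show that $Q$ is positive. All decimals below are exact. Differentiation gives
$$
\partial Q/\partial a=1.9425+0.75b-2.75b^2+(7.5b-6)a .
$$
If $b\le0.8$, then $Q$ is concave in $a$. If $0.8\le b\le1$ and $a\ge1/2$, the derivative is at least $-1.0575+4.5b-2.75b^2$. This concave function of $b$ is positive at $0.8$ and at $1$, so $Q$ increases in $a$.

In either case, the minimum over $a\in[b-1/20,1]$ is attained at an endpoint. With $u=b-1/2\ge0$,
$$
\begin{aligned}
Q(1,b)&=0.006+u\,(1.366-2.268u+1.5u^2),\\
Q(b-\tfrac1{20},b)&=0.0066875+u\,(0.092875-0.5055u+2.5u^2).
\end{aligned}
$$
Both quadratics in parentheses have negative discriminant and positive leading coefficient. Hence $Q(a,b)>0$, a contradiction. ∎

### A.3 Proof of Theorem 1

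Replacing $f$ by $-f$ if necessary, assume $\rho\ge0$. Let $h=(1+f)/2$ and $d(z)=Eh(z,Z_2,Z_3)$, so that $Eh=\theta\ge1/2$.

Choose $q\in(0,1]$ with $q^3\theta=1/2$. Multiply the underlying measure by $q$ and add a new point of mass $1-q$. Extend $h$ by zero whenever one of its arguments is the new point. The extended kernel $h'$ has mean $1/2$. Its projection $d'$ equals $q^2d$ on the original space and zero at the new point.

Lemma 1, applied to $2h'-1$, gives $4Ed'^2-1\le2^{1/3}-1$. Therefore
$$
q^5Ed^2=Ed'^2\le2^{-5/3},
$$
that is, $Ed^2\le\theta^{5/3}$. Since $9\,{\rm var}\,E(f\mid Z_1)=36(Ed^2-\theta^2)$, part (i) follows. Part (ii) follows from part (i), Proposition 1 and Example 1. ∎

### A.4 Proof of Theorem 2

We use the following inequality of Arcones and Giné (1993, Proposition 2.3). Let $\mathbb U_n$ be a U-statistic with a completely degenerate, centered kernel of order $j$ bounded by $M$. Then, for $x>0$,
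$$
{\rm pr}\{|\mathbb U_n|>K_jM(x/n)^{j/2}\}\le K_je^{-x},
$$
where $K_j$ depends only on $j$.

Now let $H$ be a symmetric kernel of order three with $|H|\le M$ and $9\,{\rm var}\,E(H\mid Z_1)\le v$. Apply Bernstein's inequality to the linear term of its Hoeffding decomposition, and the inequality above to the other two terms. For $0<x\le n$ and an absolute constant $K_0$, this gives
$$
{\rm pr}\big\{|\mathbb U_n(H)-EH|>\sqrt{2vx/n}+K_0Mx/n\big\}\le K_0e^{-x}.\tag{10}
$$

(i) Fix $k$ and drop it from the notation. By (A2), $0\le w\le1/\lambda$ and $E(w\mid X,Y)=1$, so $E(w^2\mid X,Y)\le1/\lambda$. Let
$$
H_0=w_1w_2w_3,\qquad H_1=w_1w_2w_3(f_S-\rho).
$$
Then $EH_0=1$ and $EH_1=0$, and $\widehat\rho-\rho=\mathbb U_n(H_1)/\mathbb U_n(H_0)$ whenever the denominator is positive. The first projection of $H_1$ is $w(g-\rho)$. By Theorem 1, nine times its variance is at most $V(\rho)/\lambda$.

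Apply (10) to both kernels. Outside an event of probability at most $2K_0e^{-x}$,
$$
|\mathbb U_n(H_1)|\le\sqrt{\frac{2V(\rho)x}{\lambda n}}+\frac{K'x}n,\qquad \mathbb U_n(H_0)\ge1-K'\sqrt{\frac xn},
$$
where $K'\ge1$ depends only on $\lambda$. If $K'\sqrt{x/n}\le1/2$, division gives the claim. For larger $x$, the claim holds after increasing $K$, because $|\widehat\rho-\rho|\le2$.

(ii) Put $t=12cn^{-\tau}$ and fix $\varepsilon\in(0,1)$. For $\mathcal E_1$, take $x=(1-\varepsilon)\lambda nt^2/(2V^*)$. The deviation bound in (i) is at most $\sqrt{1-\varepsilon}\,t+O(t^2)$, which is below $t$ for large $n$.

For $\mathcal E_2$, an error at $k$ requires $|\widehat\rho_k-\rho_k|\ge\max(t,|\rho_k|/2)$. Take $x=(1-\varepsilon)\lambda nt^2/\{2V(0)\}$, and let $n$ be large.

- If $|\rho_k|\le4t$, then $V(\rho_k)=V(0)+o(1)$ uniformly, and the deviation bound is below $t$.
- If $|\rho_k|>4t$, the deviation bound is at most $t\sqrt{V^*/V(0)}+O(t^2)<2t$.

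For both events, $x=(1-\varepsilon)\lambda b_jn^{1-2\tau}$. A union bound over $k$, followed by $\varepsilon\downarrow0$, proves the claim. Changing the statistics by $O(1/n)=o(t)$ does not affect the argument, which covers the complete-data procedure of WYY. ∎

### A.5 Proof of Theorem 3

We need a standard change-of-measure bound.

**Lemma 2.** *Let $dM_s=(1+s\phi)\,dM_0$, where $\phi$ is bounded and has mean zero and variance $J>0$ under $M_0$. If $s\to0$ and $ns^2\to\infty$, then for all events $A_n$,*
$$
M_0^n(A_n)+M_s^n(A_n^c)\ge\exp\big[-\{1+o(1)\}ns^2J/8\big].
$$

*Proof.* For $i\in\{0,s\}$, let $\ell_i=\log(dM_i^n/dM_{s/2}^n)$. By Taylor expansion, under $M^n_{s/2}$ each $\ell_i$ has mean $-\{1+o(1)\}ns^2J/8$ and variance $O(ns^2)$. By Chebyshev's inequality, both lie within $O(\sqrt{ns^2})$ of their means with probability at least $1/2$. The sum in the lemma is at least the expectation of $e^{\min(\ell_0,\ell_s)}$ under $M^n_{s/2}$, which proves the claim. The same argument covers randomized tests. ∎

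Let $X_2,\dots,X_p$ be independent uniform variables, independent of everything else. Let $C$ be independent of $(\boldsymbol X,Y)$, with a fixed smooth density that gives mass $1-\lambda$ to $(0,1)$ and mass $\lambda$ to $(3,4)$. We take $(X_1,Y)$ from Example 1 or Example 2. In both, $1<Y<3$, so the distribution belongs to $\mathcal P_\lambda$ and has censoring rate $1-\lambda$.

Put $t=12cn^{-\tau}$. Consider two such distributions whose values of $\rho_1$ differ by $2t(1+1/n)$. Any estimator of $\omega_1$ yields a test between them that errs only on $\mathcal E_1$. If one of the two values is zero, the event $\{1\in\widetilde{\mathcal A}\}$ yields a test that errs only on $\mathcal E_2$. It is therefore enough to bound testing errors from below.

First compare $P_q$ and $P_{q+s}$ in Example 1. Take $q=5/6$ for $j=1$ and $q=2^{-1/3}$ for $j=2$. Giving the test the uncensored responses can only help it. Here
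$$
J=\frac1{q(1-q)},\qquad s\sim\frac{t}{3q^2},
$$
so the exponent in Lemma 2 satisfies
$$
\frac{ns^2J}8\sim\frac{nt^2}{72q^5(1-q)}=b_jn^{1-2\tau}.
$$

Next compare the parameters $0$ and $s$ in Example 2. The likelihood ratio of one observed record is $1+s\phi$, where $\phi=\delta(X_1-1/2)(Y^*-2)$. Thus $J=\lambda Eu^4=\lambda/80$ and $s\sim40t/3$, which gives
$$
\frac{ns^2J}8\sim\frac{5\lambda nt^2}{18}=40\lambda c^2n^{1-2\tau}.
$$
This pair applies to both $j=1$ and $j=2$. Choosing the pair with the smaller exponent completes the proof. ∎
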